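\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\mA}{\ten A}\newcommand{\mB}{\ten B}\newcommand{\mE}{\ten E}
\newcommand{\mI}{\ten I}\newcommand{\mK}{\ten K}\newcommand{\mM}{\ten M}
\newcommand{\mP}{\ten P}\newcommand{\mQ}{\ten Q}\newcommand{\mR}{\ten R}
\newcommand{\mT}{\ten T}\newcommand{\mW}{\ten W}\newcommand{\mX}{\ten X}
\newcommand{\mY}{\ten Y}\newcommand{\mZ}{\ten Z}
\newcommand{\E}{\mathbb E}\newcommand{\HH}{\mathsf H}
\newcommand{\tc}{\mathrm H}\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ra}{r_{\mathrm a}}\newcommand{\eps}{\varepsilon}
\newcommand{\nw}[1]{\|#1\|_{\mathrm w}}\newcommand{\nf}[1]{\|#1\|_{\mathrm{fl}}}

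\title{Strict Complementarity Survives Subsampling: Incoherent Tensor Completion over the Tensor Nuclear Norm Ball Under a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study least squares over a ball of the tensor nuclear norm for completing an $n_1\times\cdots\times n_d$ tensor from random entries with i.i.d.\ symmetric sub-Gaussian noise. Garber and Kaplan showed that such problems can be solved with low-rank SVDs, provided that strict complementarity (SC) holds and a warm start is available. We prove SC and remove the warm start for tensors of average rank $\ra$ that satisfy the usual frequency-averaged incoherence condition with parameter $\mu$. We require that the soft threshold $\lambda$, which the radius induces on the ground truth, be at distance at least $\theta\lambda$ from zero and from its singular values, and that the noise be small relative to $\theta\lambda$. Write $n=n_1+n_2$ and $N=n_3\cdots n_d$.
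\begin{itemize}
\item With $O(4^d\theta^{-2}\mu\ra nN\log^2(nN))$ samples, with high probability, the solution is unique and satisfies SC. Its multi-rank is that of the fully observed noiseless problem, and its complementarity measure is nearly the same. For fixed $d,\theta,\mu$, this sample size is the number of degrees of freedom times $\log^2(nN)$. It does not depend on the condition number.
\item With a further factor of $(\log\log(nN))^4$ in the sample size, a logarithmically long warm-up from zero, followed by projected gradient descent with exact projections, converges to the solution at rate $2^{-k}$. In every Fourier slice, each iterate has rank at most that of the ground truth.
\end{itemize}
Both results follow from the construction of a pair of random norms between which the centered sampling operator is a contraction, also on tensors that depend on the sample.
\end{abstract}

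\section{Introduction}

The t-product \cite{KM} turns a tensor into a collection of matrices, its Fourier slices. The average of their nuclear norms is the tensor nuclear norm (TNN) \cite{Lu20}, a widely used convex surrogate for low rank. A basic application is tensor completion. We observe a tensor $\mM$, with noise $\eta_e$, on a set $\Omega$ that contains each position with probability $p$, and solve
\begin{equation}\label{main}
\min_{\|\mX\|_*\le\tau}\Big\{f(\mX):=\frac1{2p}\sum_{e\in\Omega}\big(\mX(e)-\mM(e)-\eta_e\big)^2\Big\}.
\end{equation}
Projecting onto the TNN ball requires, in general, a full SVD of every slice.

Garber and Kaplan \cite{GK} identified strict complementarity (SC) as a condition under which this cost can be avoided. If a solution of low tubal rank satisfies SC, then gradient methods started close to it need only low-rank SVDs. If the solution is also unique, they converge linearly. In their completion experiments, SC held with a large margin and the iterates had low rank after a few steps.

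Their theory does not say when this happens. A generic linear perturbation of the objective gives SC, but with no bound on the margin or on the rank. The required initial distance shrinks as $1/\sqrt N$, where $N$ is the number of slices. The linear rate depends on a constant that is not explicit. This leads to the question we address: \emph{is Problem \eqref{main} strictly complementary, and solvable from scratch with low-rank SVDs, once the sample size is close to the number of degrees of freedom?}

Matrix completion theory does not answer it. The block-circulant matrix of a tensor repeats every sample $N$ times. In the Fourier domain the mask couples all slices. The usual incoherence condition holds only on average over the slices, so an individual slice can be fully coherent. Moreover, SC concerns the gradient at the solution, which depends on the whole sample. It cannot be read off a dual certificate of our own choosing.

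Our contributions are the following. Throughout, $\mM$ is incoherent, the sampling is uniform, and the noise is i.i.d., symmetric and sub-Gaussian.
\begin{itemize}
\item We construct two norms between which the centered sampling operator is a contraction, and which respect the t-product (Theorem \ref{thm:norm}). After this step the analysis is deterministic.
\item We prove uniqueness, SC and an exact formula for the multi-rank of the solution (Theorem \ref{thm:SC}). This holds simultaneously for all radii whose threshold is sufficiently separated from zero and from the singular values of $\mM$, relative to the sampling and noise levels. The sample size is linear in the \emph{average} rank and free of the condition number.
\item For such radii, and with slightly more samples, we solve \eqref{main} from zero in logarithmically many iterations, without knowing any rank (Theorem \ref{thm:alg}). The SVD work is governed by the average rank, which in \cite{GK} did not appear to give any computational benefit.
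\end{itemize}

\begin{table}[h]\centering\small
\begin{tabular}{|l|c|c|}\hline
& general theory \cite{GK} & Problem \eqref{main}, under \eqref{condalg}\\\hline
SC and uniqueness & assumed & proved\\
initialization & distance $O(\delta/(\beta\sqrt N))$ & zero\\
SVD rank in a slice & tubal rank of the solution & rank of that slice of $\mM$, plus one\\
linear rate & depends on a growth constant & $1/2$\\\hline
\end{tabular}
\caption{Guarantees for projected gradient methods. Here $\delta$ is the complementarity measure and $\beta$ is the smoothness parameter.}
\end{table}

\subsection{Additional related work}

Exact recovery by equality-constrained TNN minimization is studied in \cite{ZA,Lu18}, and in terms of the sum of the slice ranks in \cite{SNZ}. Alternating minimization is studied in \cite{LAAW}. These works do not treat the rank or the complementarity of the solution of \eqref{main}.

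For matrices, Ding and Udell \cite{DU} establish SC for the noiseless equality-constrained relaxation. Chen et al.\ \cite{CCFMY} show that the penalized noisy estimator is nearly of rank $r$, from order $\kappa^4\mu^2r^2n\log^3n$ samples, where $\kappa$ is the condition number. For $N=1$, Corollary \ref{cor} and Remark \ref{rem:pen} give rank exactly $r$ from order $\mu rn\log^2n$ samples, for our noise model and range of penalties.

The closest techniques come from noiseless matrix completion. The trace method goes back to Cand\`es and Tao \cite{CT}. Cai, Lu and You \cite{CLY} obtain a nonconvex method with sample size linear in the rank, using independent subsamples. Hariri \cite{H2} (see also \cite{H1}) reaches $O(\mu rn\log n)$ samples with a single mask, by combining a smooth spectral continuation with trace bounds for nested expressions in the mask. Our warm-up uses the same kind of continuation. The noiseless matrix case of Lemma \ref{lem:mom} is a bound of the same kind, and his sample size is better by a logarithm. The new ingredients here are the bound for tensors under averaged incoherence, the treatment of noise, and the extension to expressions of all degrees, which yields a norm and hence the exact convex solution.

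Lemma \ref{lem:diag} builds on the factorization of graph sums into contractions by Mingo and Speicher \cite{MS}. Its past and future subgroups are those used for group codes \cite{FT}.

\subsection{Organization}
Section \ref{sec:pre} states the model, Section \ref{sec:norm} introduces the norms, and Section \ref{sec:SC} gives the main results. Proofs are sketched in the text and given in full in the appendices.

\subsection{Notation}
We write $n=n_1+n_2$, $n_{\min}=\min\{n_1,n_2\}$, $N=n_3\cdots n_d$, $D=n^2N$ and $\ell=\log D$. The symbol $C$ denotes absolute constants that may change from line to line. We write t-products by juxtaposition.

\section{Tensor Preliminaries}\label{sec:pre}

Let $d\ge3$. We index the last $d-2$ modes by the group $G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$, whose characters are $\chi_\omega$, $\omega\in G$. The Fourier slices of $\mX$ and the inversion formula are
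\[
\bar X(\omega)=\sum_{g\in G}\chi_\omega(-g)\mX(:,:,g),\qquad
\mX(:,:,g)=\frac1N\sum_{\omega\in G}\chi_\omega(g)\bar X(\omega).
\]
The t-product, the conjugate transpose $\mX^\tc$ and spectral functions act slice by slice. The singular values of $\mX$ are those of all its slices. We have
\[
\|\mX\|_2=\max_\omega\|\bar X(\omega)\|_2,\quad
\|\mX\|_*=\frac1N\sum_\omega\|\bar X(\omega)\|_*,\quad
\|\mX\|_F^2=\frac1N\sum_\omega\|\bar X(\omega)\|_F^2 .
\]
The multi-rank is the list of the slice ranks. Its maximum is the tubal rank and its mean is the average rank.

Let $S_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. For $\tau>0$, let $\lambda(\mY)$ be the unique real $t$ with $\frac1N\sum_i(\sigma_i(\mY)-t)_+=\tau$. When $\lambda(\mY)\ge0$, the projection onto the TNN ball is $\Pi(\mY)=S_{\lambda(\mY)}(\mY)$, where $S_t$ acts on the singular values \cite[Section 2.1]{GK}. By Weyl's inequality,
\begin{equation}\label{weyl}
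|\lambda(\mY)-\lambda(\mY')|\le\|\mY-\mY'\|_2 .
\end{equation}

Fix a real tensor $\mM\ne0$ with slice ranks $r_\omega$ and average rank $\ra$. Let $P_U(\omega)$ and $P_V(\omega)$ be the projectors onto the left and right singular spaces of $\bar M(\omega)$.

\begin{assumption}[in force throughout]
(i) For all $i,j$,
\[
\frac1N\sum_\omega P_U(\omega)_{ii}\le\frac{\mu\ra}{n_1},\qquad
\frac1N\sum_\omega P_V(\omega)_{jj}\le\frac{\mu\ra}{n_2}.
\]
(ii) The indicators $\mathbf 1_{e\in\Omega}$ are i.i.d.\ Bernoulli$(p)$.
(iii) The $\eta_e$ are i.i.d., symmetric and independent of $\Omega$, and $\E e^{t\eta_e}\le e^{\varsigma^2t^2/2}$ for real $t$. We allow $\varsigma=0$.
\end{assumption}

Part (i) is the incoherence condition of \cite{ZA,SNZ}, imposed only on singular vectors of nonzero singular values. For a constant $C_0$ fixed below, put
\begin{equation}\label{eps}
\rho=\frac{\mu\ra}{n_{\min}},\qquad
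\eps=C_02^d\ell\sqrt{\frac\rho p},\qquad
\nu=C_02^d\ell\,\varsigma\sqrt{\frac{nN}p}.
\end{equation}
Since $\mu\ge1$ and $N\ra\ge1$, we have $\rho\ge1/(n_{\min}N)\ge1/D$.

\section{The Sampling Operator as a Contraction}\label{sec:norm}

Let $\xi_e=1-\mathbf 1_{e\in\Omega}/p$ and $\zeta_e=\mathbf 1_{e\in\Omega}\eta_e/p$. Let $\HH$ multiply entry $e$ by $\xi_e$, and let $\mZ$ have entries $\zeta_e$. Then
\begin{equation}\label{step}
\mX-\nabla f(\mX)=\mM+\HH(\mX-\mM)+\mZ .
\end{equation}

We work in the algebra $\mathbb T=\mathbb C^{n\times n\times G}$. The dilation of an $n_1\times n_2\times G$ tensor is $\mX^\sharp=\left[\begin{smallmatrix}0&\mX\\\mX^\tc&0\end{smallmatrix}\right]\in\mathbb T$. A position $e=(i,j,g)$ has two copies, $e^+=(i,n_1+j,g)$ and $e^-=(n_1+j,i,-g)$. With $\mB_x$ denoting the coordinate tensors of $\mathbb T$, we extend $\HH$ by
\[
\HH(\mE)=\sum_e\sum_{s=\pm}\xi_e\,\mE(e^s)\,\mB_{e^s}.
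\]
Then $\HH(\mX^\sharp)=\HH(\mX)^\sharp$ and $\HH(\mE)^\tc=\HH(\mE^\tc)$.

\begin{definition}[flat tensor]
A tensor $\mA\in\mathbb T$ is flat if $\bar A(\omega)=L(\omega)R(\omega)^\tc$ for $n\times n$ matrices of norm at most one whose rows satisfy, for every $i$,
\[
\frac1N\sum_\omega\|L(\omega)_{i,:}\|^2\le\rho,\qquad
\frac1N\sum_\omega\|R(\omega)_{i,:}\|^2\le\rho.
\]
\end{definition}

Flatness is preserved by conjugate transposition. We use two examples, with $\rho\le1$.
\begin{itemize}
\item[(F1)] $\mA=\mQ\mA\mQ$, where $\|\mA\|_2\le1$ and $\mQ$ is an orthogonal projector with $\frac1N\sum_\omega\bar Q(\omega)_{ii}\le\rho$ for all $i$. Take $L=\bar A$ and $R=\bar Q$.
\item[(F2)] $\|\mA\|_2\le\rho$. Take $L=\bar A/\sqrt\rho$ and $R=\sqrt\rho\,I$.
\end{itemize}

\begin{theorem}[contraction norms]\label{thm:norm}
For every $a\ge1$ there is $C_0=C_0(a)$ with the following property. Suppose $\eps\le1$, and fix a deterministic set $\mathbb A$ of at most $D^a$ flat tensors. With probability at least $1-D^{-10}$ there are norms $\nw\cdot$ and $\nf\cdot$ on $\mathbb T$ such that, for all $\mX,\mY,\mE\in\mathbb T$:
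\begin{enumerate}
\item[(N1)] $\|\mX\|_2\le\nw\mX\le\nf\mX\le4D^2\|\mX\|_2$, and $\nw\mI=1$;
\item[(N2)] $\nw{\mX\mY}\le\nw\mX\nw\mY$ and $\nf{\mX\mE\mY}\le\nw\mX\nf\mE\nw\mY$;
\item[(N3)] $\nf\mA\le4$ for every $\mA\in\mathbb A$;
\item[(N4)] $\nw{\HH(\mE)}\le\eps\nf\mE$ and $\nw{\mZ^\sharp}\le\nu$.
\end{enumerate}
\end{theorem}

Property (N4) holds for every $\mE$, so the same sample can be reused indefinitely.

\begin{proof}[Proof sketch]
Consider expressions built from $\mathbb A$, $\mZ^\sharp$, products and $\HH$, in which each argument of $\HH$ has a flat factor. Their trace moments are sums over closed walks and over a group of admissible frequencies. Each free frequency gains a factor $\rho$. This bounds all expressions of size $O(\ell)$. A longer expression contains a polynomially small piece, which can be expanded in flat coordinate tensors, so the bound extends to all sizes. The two norms are the atomic norms of these expressions. See Appendix \ref{app:norm}.
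\end{proof}

\section{Strict Complementarity for Tensor Completion}\label{sec:SC}

\subsection{Definition and motivation}

A solution $\mX^*$ of \eqref{main} satisfies SC if $-\nabla f(\mX^*)$ lies in the relative interior of the normal cone of the ball at $\mX^*$. For a boundary solution of average rank $r^*$, this is equivalent to
\[
\delta:=\sigma_1(\nabla f(\mX^*))-\sigma_{Nr^*+1}(\nabla f(\mX^*))>0,
\]
and $\delta$ is called the complementarity measure \cite[Section 3.1]{GK}.

Let $0<\tau<\|\mM\|_*$ and $\lambda=\lambda(\mM)>0$. Let $\sigma_-$ be the largest singular value of $\mM$ that is at most $\lambda$, or zero if there is none. Let $\sigma_+$ be the smallest singular value above $\lambda$. Define
\[
\gamma=\min\{\lambda-\sigma_-,\ \sigma_+-\lambda\},\qquad \theta=\gamma/\lambda\le1 .
\]
With full noiseless observation the solution is $S_\lambda(\mM)$. Its complementarity measure is $\lambda-\sigma_-$, and its smallest nonzero singular value is $\sigma_+-\lambda$. Thus $\gamma$ is the smaller of the primal and dual margins of the fully observed problem.

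\subsection{Complementarity and multi-rank of the solution}

\begin{theorem}\label{thm:SC}
There are absolute constants $C_0,c_0>0$ such that, with probability at least $1-D^{-10}$, the following holds for every $\tau\in(0,\|\mM\|_*)$ that satisfies
\begin{equation}\label{cond}
\eps\lambda+\nu\le c_0\gamma .
\end{equation}
\begin{enumerate}
\item[(i)] Problem \eqref{main} has a unique solution $\mX^*$. The rank of its slice $\omega$ equals the number of singular values of $\bar M(\omega)$ above $\lambda$.
\item[(ii)] $\mX^*$ satisfies SC, and $|\delta-(\lambda-\sigma_-)|\le32\eps\lambda+4\nu\le\gamma/20$.
\item[(iii)] $\|\mX^*-\mM\|_2\le2\lambda$ and $\|\mX^*-\mM\|_F\le3\lambda\sqrt{\ra}$.
\end{enumerate}
\end{theorem}

The sampling part of \eqref{cond} asks for
\[
pn_1n_2N\ \ge\ C\,4^d\theta^{-2}\mu\,\ra N\max\{n_1,n_2\}\log^2D .
\]
For comparison, tensors with the multi-rank of $\mM$ have $\sum_\omega r_\omega(n-r_\omega)\ge\ra N\max\{n_1,n_2\}$ degrees of freedom.

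Let $\sigma_{\min}$ be the smallest nonzero singular value of $\mM$. If $\lambda\le\sigma_{\min}/2$, then $\gamma=\lambda$ and $\tau=\|\mM\|_*-\ra\lambda$. This gives the following.

\begin{corollary}[multi-rank recovery]\label{cor}
Suppose $\eps\le c_0/2$. On the event of Theorem \ref{thm:SC}, for every $\lambda>0$ with $2\nu/c_0\le\lambda\le\sigma_{\min}/2$, the solution for $\tau=\|\mM\|_*-\ra\lambda$ is unique, has exactly the multi-rank of $\mM$, and satisfies SC with $\delta\ge0.9\lambda$.
\end{corollary}

At the smallest admissible $\lambda$, the Frobenius error is $O(2^d\ell\,\varsigma\sqrt{\ra nN/p})$.

\begin{proof}[Proof sketch of Theorem \ref{thm:SC}]
By \eqref{step}, solutions correspond to fixed points of $\mW\mapsto\HH(\Pi(\mM+\mW)-\mM)+\mZ$. Resolvent identities and (N2) show that $\Pi(\mM+\mW)$ is $C/\theta$-Lipschitz from $\nw\cdot$ to $\nf\cdot$ near $\mW=0$. By (N4) the map is a contraction, and its fixed point has norm $O(\eps\lambda+\nu)$. Weyl's inequality then gives the ranks and the margin. See Appendix \ref{app:SC}.
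\end{proof}

\begin{remark}\label{rem:pen}
The theorem also holds for the penalized problem $\min f+\lambda\|\cdot\|_*$, for $\lambda\in(0,\|\mM\|_2)$ satisfying \eqref{cond}, with SC understood as $\delta>0$. In the proof, replace $\lambda(\mY)$ by the constant $\lambda$.
\end{remark}

\subsection{Low-rank projected gradient descent from a cold start}

Let $m=\lceil4\ell\rceil$. Define $\varphi_s(x)=x\tanh^{2m}(x/s)$ for $|x|>s$, and $\varphi_s(x)=0$ otherwise.

\medskip\noindent\textbf{Algorithm 1.} Set $\mX_0=0$ and $s_0=2\|\nabla f(0)\|_2$. Write $\mY_k=\mX_k-\nabla f(\mX_k)$.
\begin{enumerate}
\item \emph{Warm-up.} While $\frac1N\sum_i(\sigma_i(\mY_k)-s_k)_+<\tau$, set $\mX_{k+1}=\varphi_{s_k}(\mY_k)$ and $s_{k+1}=s_k/2$. Let $k_0$ be the first index at which this inequality fails.
\item \emph{Projected gradient descent.} For $k\ge k_0$, set $\mX_{k+1}=\Pi(\mY_k)$ and $s_{k+1}=s_k$.
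\end{enumerate}
Since $f$ is $1/p$-smooth, the unit step is $1/p$ times the textbook step.

\begin{theorem}\label{thm:alg}
On the event of Theorem \ref{thm:SC}, the following holds for every $\tau\in(0,\|\mM\|_*)$ that satisfies
\begin{equation}\label{condalg}
\eps\lambda\log^2m+\nu\le c_0\gamma .
\end{equation}
\begin{enumerate}
\item[(i)] $k_0\le\log_2(12\|\mM\|_2/\lambda)$, and for all $j\ge0$,
\[
\|\mX_{k_0+1+j}-\mX^*\|_2\le C\lambda2^{-j},\qquad
\|\mX_{k_0+1+j}-\mX^*\|_F\le C\lambda\sqrt{\ra}\,2^{-j}.
\]
\item[(ii)] Iteration $k$ can be carried out exactly from the singular triples of $\mY_k$ above $s_k/4$. Slice $\omega$ has at most $r_\omega$ of them. In particular, slice $\omega$ of every iterate has rank at most $r_\omega$.
\end{enumerate}
If instead $\varsigma=0$, $\tau=\|\mM\|_*$ and $\eps\log^2m\le c_0$, then the warm-up never ends, (ii) holds, and $\|\mX_k-\mM\|_2\le C2^{-k}\|\mM\|_2\log^2m$.
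\end{theorem}

The ranks need not be known: in each slice, compute singular triples until a singular value is at most $s_k/4$. The cost convention of \cite[Section 2.2]{GK} charges $O(n_1n_2r)$ for a rank-$r$ SVD. Under it, an iteration costs $O(n_1n_2N(1+\ra+\log N))$.

\begin{proof}[Proof sketch]
The function $\varphi_s$ is within $sD^{-2}$ of a function that is analytic in a strip of width $s$. Hence $\nf{(\varphi_s(\mM+\mW)-\mM)^\sharp}\le Cs\log^2m$ for small $\mW$, wherever the singular values of $\mM$ lie. By (N4), the perturbation stays below the halved scale. The warm-up stops when $s$ is comparable to $\lambda$, inside the ball on which the previous map contracts. See Appendix \ref{app:alg}.
\end{proof}

\begin{remark}[what is not proved]
We do not treat radii whose threshold is too close to a singular value of $\mM$ for \eqref{cond} to hold. A large value of $\delta$ cannot be expected when a singular value lies just below $\lambda$, even for $p=1$. The bound on the multi-rank may still be true there, and we leave this open. We do not claim that the factors $4^d$ and $\log^2D$ are necessary.
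\end{remark}

\appendix
\section{Proofs Omitted from Section \ref{sec:norm}}\label{app:norm}

A \emph{word} is a finite product of factors. A factor is one of the following:
\begin{itemize}
\item a \emph{letter}, which is a deterministic flat tensor;
\item the \emph{noise symbol} $\mZ^\sharp$, which we omit if $\varsigma=0$;
\item a \emph{bracket} $\HH[w]$, whose argument $w$ is an anchored word.
\end{itemize}
A word is \emph{anchored} if one of its own top-level factors is a letter. The \emph{degree} of a word counts its brackets and noise symbols at all depths. Its \emph{size} $|w|$ counts the letters as well. We identify a word with its value in $\mathbb T$, and write $\Tr\mX=\sum_\omega\operatorname{tr}\bar X(\omega)$.

\subsection{A deterministic bound}

\begin{lemma}\label{lem:diag}
Let $u$ be a word with $L\ge1$ brackets and no noise symbol. Partition the brackets into $b$ blocks, and give each bracket $h$ a sign $s_h$. Given a position $e_c$ for each block $c$, let $u_{(e_c)}$ be obtained by evaluating each bracket $h\in c$, with argument $w$, as $w(e_c^{s_h})\mB_{e_c^{s_h}}$. Then
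\[
\Big|\sum_{(e_c)}\Tr u_{(e_c)}\Big|\le nN\,2^{(d-2)L}\rho^{L-b}.
\]
\end{lemma}

\begin{proof}
Append the letter $\rho\mI$ to $u$. This makes $u$ anchored and multiplies the sum by $\rho$. It suffices to bound the new sum by $nN2^{(d-2)L}\rho^{L+1-b}$.

\emph{Step 1: frequencies.} Let $\omega_0$ be the frequency in $\Tr$. Apply the inversion formula to the argument of each bracket $h$, with frequency $\omega_h$. Let $h'$ be the bracket directly enclosing $h$, with $h'=0$ at the top level. Put $\Delta_h=\omega_h-\omega_{h'}$. If $g_c\in G$ is the last coordinate of $e_c$, then $h\in c$ contributes the factor $N^{-1}\chi_{\Delta_h}(s_hg_c)$. Summing over $g_c$ gives a factor $N$ and the constraint
\begin{equation}\label{constraint}
\sum_{h\in c}s_h\Delta_h=0 .
\end{equation}
Let $\Gamma\le G^{L+1}$ be the group of solutions of these $b$ constraints. The change of variables to $(\omega_0,(\Delta_h))$ is unimodular and the blocks are disjoint. So the constraints are linearly independent integer forms, and $|\Gamma|=N^{L+1-b}$. The sum therefore equals $N\,\E_\Gamma S$, where $\E_\Gamma$ is the uniform average and $S$ is the remaining sum over row and column indices.

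\emph{Step 2: a closed walk.} Read the letters $\mA_1,\dots,\mA_J$ of $u$, at all depths, from left to right. Let $\omega^t$ be the frequency of the word in which $\mA_t$ is a factor. All words are anchored, so each of the $L+1$ frequencies occurs among the $\omega^t$.

A bracket contributes an entry $\bar w(\omega_h)_{ij}$ times the $(i,j)$ matrix unit. Hence all matrix indices in a gap between cyclically consecutive letters coincide. A block $c$ identifies the gaps at which its $+$ brackets open and its $-$ brackets close; their index is the row of $e_c$. It likewise identifies the gaps at which its $+$ brackets close and its $-$ brackets open. Call the resulting classes of gaps \emph{vertices}. They form a closed walk $v_0,v_1,\dots,v_J=v_0$, and
\[
S=\sum_{(i_v)}\prod_{t=1}^J\bar A_t(\omega^t)_{i_{v_{t-1}},\,i_{v_t}},
\]
where each $i_v$ ranges over a fixed subset of $[n]$.

At gap $t$, the difference $\omega^{t+1}-\omega^t$ is the sum of $\Delta_h$ over the brackets opening there, minus the sum over those closing there. Summing over all gaps of one vertex gives an integer combination of the forms \eqref{constraint}.

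Call $t$ \emph{forward free} if the form $\omega^t$ is not in the rational span of the constraints and $\omega^1,\dots,\omega^{t-1}$. Define \emph{backward free} in the same way, using $\omega^{t+1},\dots,\omega^J$. The preceding identity shows, for $v\ne v_0$:
\begin{equation}\label{free}
\begin{array}{l}
\text{if gap $t$ is the last visit to $v$, then $t+1$ is not forward free;}\\
\text{if gap $t$ is the first visit to $v$, then $t$ is not backward free.}
\end{array}
\end{equation}

\emph{Step 3: counting free frequencies.} Let $F_t\le\Gamma$ be the subgroup on which $\omega^1,\dots,\omega^t$ vanish, with $F_0=\Gamma$. Let $K_t=\omega^t(F_{t-1})\le G$. Put $a_t=N\rho/|K_t|$ if $t$ is forward free, and $a_t=1$ otherwise. We claim that
\begin{equation}\label{prod}
\prod_ta_t\le2^{(d-2)L}\rho^{L+1-b}.
\end{equation}
There are $L+1-b$ forward free indices, and $\prod_t|K_t|=|\Gamma|=N^{L+1-b}$. So the product equals $\rho^{L+1-b}\prod_{t\text{ not free}}|K_t|$.

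Let $\Lambda_t\subseteq\mathbb Z^{L+1}$ be the lattice generated by the constraints and the coordinate forms $\omega^1,\dots,\omega^t$. Measure its covolume in its own span. By Hadamard's inequality, $\Lambda_0$ has covolume at most $\prod_c\sqrt2|c|\le2^L$. A free step adds a unit vector outside the span, so it does not increase the covolume. Any other step divides the covolume by the index $z_t=[\Lambda_t:\Lambda_{t-1}]$. Since $\Lambda_J=\mathbb Z^{L+1}$, we get $\prod z_t\le2^L$.

For $t$ not free, $z_t\omega^t\in\Lambda_{t-1}$ vanishes on $F_{t-1}$, so $z_tK_t=0$. As $G$ is a product of $d-2$ cyclic groups, $|K_t|\le z_t^{d-2}$. This proves \eqref{prod}.

Symmetrically, let $F'_t$ be the subgroup on which $\omega^t,\dots,\omega^J$ vanish, with $F'_{J+1}=\Gamma$. Put $a'_t=N\rho/|\omega^t(F'_{t+1})|$ if $t$ is backward free, and $a'_t=1$ otherwise. Then \eqref{prod} also holds for the $a'_t$.

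\emph{Step 4: one step of the walk.} Fix the index $i_0$ of $v_0$, at the cost of a factor $n$. By flatness, $\bar A_t(\omega^t)_{ij}=l_t(i)r_t(j)^\tc$, where $l_t(i)$ and $r_t(j)$ are rows of contractions that depend on $\omega^t$.

A vertex other than $v_0$ is \emph{open at $t$} if it occurs both among $v_1,\dots,v_{t-1}$ and among $v_t,\dots,v_{J-1}$. Multiply the first $t-1$ factors of $S$ by $l_t(i_{v_{t-1}})$, and sum over the indices of the vertices that occur only among $v_1,\dots,v_{t-1}$. The result $x_t$ is a family of row vectors, indexed by the indices of the open vertices. We have
\[
x_1=l_1(i_0),\qquad x_{t+1}=x_tT_t,\qquad S=x_Jr_J(i_0)^\tc,
\]
where the linear map $T_t$ depends only on $\omega^t$ and $\omega^{t+1}$. Explicitly,
\[
\langle xT_t,y\rangle=\sum_{i}\sum_{\mathbf j}\big[x(\mathbf j,i)\,r_t(i)^\tc\big]\big[l_{t+1}(i)\,y(\mathbf j,i)^\tc\big].
\]
Here $i$ is the index of $v_t$, and $\mathbf j$ lists the indices of the other open vertices. At a first visit $x$ does not depend on $i$, and at a last visit $y$ does not. If $v_t=v_0$, only $i=i_0$ occurs, and we regard the visit as neither first nor last.

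Define
\[
(\alpha_i^2,\phi_i)=
\begin{cases}
\big(\sum_{\mathbf j}|x(\mathbf j)r_t(i)^\tc|^2,\ 1\big)&\text{at a first visit},\\[2pt]
\big(\sum_{\mathbf j}\|x(\mathbf j,i)\|^2,\ \|r_t(i)\|^2\big)&\text{otherwise}.
\end{cases}
\]
Define $(\beta_i^2,\psi_i)$ in the same way from $y$, $l_{t+1}$ and last visits. Then $\sum_i\alpha_i^2\le\|x\|^2$ and $\sum_i\beta_i^2\le\|y\|^2$. By Cauchy--Schwarz in $\mathbf j$,
\begin{equation}\label{onestep}
|\langle xT_t,y\rangle|\le\sum_i\alpha_i\beta_i\sqrt{\phi_i\psi_i}.
\end{equation}

\emph{Step 5: averaging.} Let $\hat x_t$ be the average of $x_t$ over the cosets of $F'_t$. Since $x_t$ is $F_t$-invariant and $\Gamma$ is abelian, $\hat x_t$ is invariant under both $F_t$ and $F'_t$. The map $T_t$ is $F'_t$-invariant and $F'_t\le F'_{t+1}$. So $\hat x_{t+1}$ is the $F'_{t+1}$-average of $\hat x_tT_t$. Apply \eqref{onestep} with $x=\hat x_t$ and $y=\hat x_{t+1}$:
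\[
\E_\Gamma\|\hat x_{t+1}\|^2=\E_\Gamma\langle\hat x_tT_t,\hat x_{t+1}\rangle
\le\Big(\E_\Gamma\sum_i\alpha_i^2\psi_i\Big)^{1/2}\Big(\E_\Gamma\sum_i\beta_i^2\phi_i\Big)^{1/2}.
\]
The number $\alpha_i$ depends only on $\hat x_t$ and $\omega^t$, so it is $F_t$-invariant. The average of $\psi_i$ over a coset of $F_t$ is at most $a_{t+1}$. Indeed, $\psi_i\le1$ always. If $t+1$ is forward free, then $\psi_i=\|l_{t+1}(i)\|^2$ by \eqref{free}. Moreover $\omega^{t+1}$ is then uniform on a coset of $K_{t+1}$, so flatness bounds the average by $N\rho/|K_{t+1}|$.

In the same way, $\beta_i$ is $F'_{t+1}$-invariant, and the $F'_{t+1}$-average of $\phi_i$ is at most $a'_t$. Therefore
\[
\E_\Gamma\|\hat x_{t+1}\|^2\le a_{t+1}a'_t\,\E_\Gamma\|\hat x_t\|^2 .
\]
At the two ends, $\E_\Gamma\|\hat x_1\|^2\le a_1$, $\E_\Gamma\|r_J(i_0)\|^2\le a'_J$, and $\E_\Gamma S=\E_\Gamma\,\hat x_Jr_J(i_0)^\tc$. Summing over $i_0$ gives $|\E_\Gamma S|\le n\prod_t(a_ta'_t)^{1/2}$, and \eqref{prod} completes the proof.
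\end{proof}

\subsection{Moments}

\begin{lemma}\label{lem:mom}
Let $u$ be a word of degree $L\ge1$ with $L_0$ noise symbols, and suppose $L\rho\le p$. With $\nu_0=\varsigma\sqrt{3nN/\rho}$,
\[
|\E\Tr u|\le nN\Big(2^{d+2}\sqrt{L\rho/p}\Big)^L\nu_0^{L_0}.
\]
\end{lemma}

\begin{proof}
Expand each bracket and noise symbol as a sum over a position and a sign. Apply the moment--cumulant formula to the resulting product of variables $\xi_e$ and $\zeta_e$. Variables at different positions are independent, so we obtain a sum over partitions of the $L$ symbols, with one unrestricted position $e_c$ for each block. The joint cumulant $\kappa_c$ of a block does not depend on $e_c$.

\emph{Cumulants.} The variables are centered, so singleton blocks vanish. Up to a linear term, the cumulant generating function of $(\xi_e,\zeta_e)$ is
\[
\log\big(1+p\,(e^{-x/p}\,\E e^{y\eta_e/p}-1)\big).
\]
It is even in $y$, so the number $k_c$ of noise symbols in $c$ must be even. For complex $|x|\le p/4$ and $|y|\le p/(4\varsigma)$, the inner difference has modulus at most $e^{9/32}-1<1/2$. The function is then bounded by $p$, and Cauchy's estimate gives
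\begin{equation}\label{cum}
|\kappa_c|\le|c|!\,4^{|c|}p^{1-|c|}\varsigma^{k_c}.
\end{equation}

\emph{Turning noise symbols into brackets.} Since $1\le\rho n_{\min}N\le n_{\min}N$, there is a conjugation-closed set of characters of $\mathbb Z_{n_{\min}}\times G$ whose cardinality lies between $\rho n_{\min}N/3$ and $\rho n_{\min}N$. The projector onto their span is a real $n_{\min}\times n_{\min}\times G$ tensor. Its $(i,i,0)$ entries are at most $\rho$, and its squared Frobenius norm is at least $\rho n_{\min}/3$.

Pad it with zeros to size $n_1\times n_2\times G$, and shift it cyclically and uniformly at random in every mode. Call the result $\mT$. Then $\mT^\sharp$ is always flat by (F1), and $\mT^\sharp(e^\pm)=\mT(e)$. The entries of $\mT$ are identically distributed, with second moment at least $\rho/(3nN)$. By Jensen's inequality, for even $k$,
\[
m_k:=\E\,\mT(e)^k\ge(\rho/(3nN))^{k/2}.
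\]
For each block insert $1=\E\,\mT_c(e_c)^{k_c}/m_{k_c}$, with independent copies $\mT_c$. Conditionally on these copies, each noise symbol in $c$ becomes a bracket with argument $\mT_c^\sharp$, and Lemma \ref{lem:diag} applies. Together with the powers of $\varsigma$ in \eqref{cum}, this costs a factor $\nu_0^{L_0}$.

\emph{Summation.} There are $2^L$ choices of signs. The sum of $\prod_c|c|!$ over partitions into $b$ blocks is $\binom{L-1}{b-1}L!/b!\le\binom{L-1}{b-1}L^{L-b}$. Only $b\le L/2$ contributes. Hence
\[
|\E\Tr u|\le nN\nu_0^{L_0}\,2^{(d+1)L}\sum_{b\le L/2}\binom{L-1}{b-1}\Big(\frac{L\rho}p\Big)^{L-b},
\]
and the last sum is at most $2^L(L\rho/p)^{L/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}

Use as letters the elements of $\mathbb A$ and the $D$ tensors $\rho\mB_x$, which are flat by (F2). The \emph{normalized value} $\tilde w$ of a word $w$ is obtained by dividing each letter by $4$, each bracket by $\eps$, and each noise symbol by $\nu$. The entries of any $\mX$ are at most $\|\mX\|_2$ in modulus, and $\rho\ge1/D$. Consequently,
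\begin{equation}\label{basis}
\mX=\sum_xc_x\,\frac{\rho\mB_x}4\qquad\text{with}\qquad\sum_x|c_x|\le4D^2\|\mX\|_2 .
\end{equation}

\emph{Short words.} Let $k_*=\lceil\log_2(4D^2)\rceil$, let $q$ be a positive integer, and put $\eps_0=2^{d+2}\sqrt{4qk_*\rho/p}$. Let $w$ have size at most $2k_*$, degree $k\ge1$, and $k'$ noise symbols. The word $(ww^\tc)^q$ has degree $2qk\le4qk_*$, and its trace is at least $\|w\|_2^{2q}$. If $4qk_*\rho\le p$, then Lemma \ref{lem:mom} and Markov's inequality give
\[
\Pr\big(\|w\|_2>2^{|w|}\eps_0^k\nu_0^{k'}\big)\le D\,4^{-q|w|}.
\]
A word of size $j$ is a string of at most $2j$ symbols, so there are at most $D^{Caj}$ such words. For $q=\lceil C'a\ell\rceil$, with $C'$ a large absolute constant, the union of these events has probability at most $D^{-10}$.

Choose $C_0(a)$ so that $\eps\ge4\eps_0$ and $\nu\ge4\eps_0\nu_0$. Then $\eps\le1$ implies $4qk_*\rho\le p$. Words of degree zero have norm at most one. So, off the exceptional event,
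\begin{equation}\label{short}
\|\tilde w\|_2\le2^{-|w|}\qquad\text{whenever }|w|\le2k_* .
\end{equation}

\emph{All words.} We show by induction on the size that \eqref{short} implies $\|\tilde w\|_2\le1$ for every word. Let $|w|>2k_*$. Consider the runs of consecutive factors, in $w$ or in any argument inside $w$, that have size at least $k_*$. Let $v$ be one of smallest size.

Then $|v|\le2k_*$. Indeed, if $v$ has several factors, it splits into two runs of size less than $k_*$. Otherwise it is a single bracket whose argument has size less than $k_*$.

By \eqref{short}, $\|\tilde v\|_2\le1/(4D^2)$. By \eqref{basis}, $\tilde v$ is a combination of normalized letters whose coefficients have total modulus at most one. Replacing $v$ by a letter gives a smaller word, and all arguments remain anchored. The value of $w$ is linear in the value of $v$, so the induction hypothesis applies.

\emph{The norms.} Let $\nw\mX$ be the infimum of $\sum|c_w|$ over finite representations $\mX=\sum c_w\tilde w$. Here the empty word, with value $\mI$, is allowed. Define $\nf\mX$ in the same way using only anchored words.

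The bound $\|\tilde w\|_2\le1$ and \eqref{basis} show that these are norms and give (N1). A product of words is a word, and it is anchored if one of the words is. This gives (N2). Properties (N3) and (N4) hold because letters are anchored words, $\HH[w]$ is a word for anchored $w$, and $\mZ^\sharp$ is a word. \qed

\section{Proofs Omitted from Section \ref{sec:SC}}

We identify $n_1\times n_2\times G$ tensors with their dilations. Applying an odd function to the singular values then amounts to applying it to the eigenvalues. Let $\mathfrak S$ consist of $0$ and the eigenvalues of the slices of $\mM$. It is symmetric, $|\mathfrak S|\le D$, and $\gamma=\operatorname{dist}(\lambda,\mathfrak S)$. Let $\mP$ be the projector onto the range of $\mM$. We may assume $\eps\le1$, since otherwise both theorems are vacuous.

\subsection{Choice of letters and a resolvent bound}

By Assumption 1(i) and (F1), $h(\mM)$ is flat whenever $h(0)=0$ and $|h|\le1$ on $\mathfrak S$. Let $\mathbb A$ consist of the following tensors.
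\begin{itemize}
\item The projector $\mP$.
\item For every $t\ge0$, the tensor $\operatorname{sgn}(\mM)\mathbf 1_{|\mM|>t}$, and the tensor $\mM\mathbf 1_{|\mM|\le t}$ scaled to unit spectral norm if it is nonzero. These are $O(D)$ distinct tensors.
\item For every $z\in\mathbb C\setminus\mathfrak S$, a rounded resolvent. Let $x_0\in\mathfrak S$ be nearest to $z$. Put $h_z(x)=(z-x_0)/(z-x)$ for $x\ne0$, and $h_z(0)=0$. Round the real and imaginary parts of $h_z$ toward zero to multiples of $1/(8D^2)$, and evaluate at $\mM$.
\end{itemize}
For fixed $x_0$, the rounding is determined by the signs of $O(D^3)$ polynomials of degree at most two in $(\operatorname{Re}z,\operatorname{Im}z)$. Any $k$ such polynomials have $O(k^2)$ sign patterns \cite{PR}. Thus $|\mathbb A|=O(D^7)$.

Apply Theorem \ref{thm:norm} to this set, which fixes $C_0$. The set depends only on $\mM$, so the resulting event does not depend on $\tau$. Everything below is deterministic on this event.

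\begin{lemma}\label{lem:res}
Let $z\notin\mathfrak S$, $\Delta=\operatorname{dist}(z,\mathfrak S)$, and $\mK(z,\mW)=(z-\mM-\mW)^{-1}-(z-\mW)^{-1}$. If $\nw\mW,\nw{\mW'}\le\Delta/20$, then
\[
\nf{\mK(z,\mW)}\le\frac C\Delta,\qquad
\nf{\mK(z,\mW)-\mK(z,\mW')}\le\frac C{\Delta^2}\nw{\mW-\mW'} .
\]
\end{lemma}

\begin{proof}
Let $\mR=(z-\mM)^{-1}$, and note that $\Delta\le|z|$. The tensor $(z-x_0)\mR\mP=h_z(\mM)$ is within $\sqrt2/(8D^2)$ of a letter in spectral norm. By (N1) and (N3), $\nf{\mR\mP}\le5/\Delta$. Since $\mR=z^{-1}(\mI-\mP)+\mR\mP$ and $\mR\mM=z\mR\mP-\mP$, we get
\[
\nw\mR\le10/\Delta,\qquad\nf{\mR\mM}\le9|z|/\Delta .
\]
The resolvent identity gives
\[
\mK(z,\mW)=(\mI-\mR\mW)^{-1}\,(\mR\mM)\,(z-\mW)^{-1}.
\]
By Neumann series, the outer factors have $\nw\cdot$-norms at most $2$ and $2/|z|$. Their Lipschitz constants in $\mW$ are at most $40/\Delta$ and $4/|z|^2$. Both claims follow from (N2).
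\end{proof}

\subsection{Proof of Theorem \ref{thm:SC}}\label{app:SC}

Let $\mathbb W$ be the set of real $n_1\times n_2\times G$ tensors with $\nw\mW\le\gamma/20$.

\begin{lemma}\label{lem:proj}
We have $\nf{\Pi(\mM)-\mM}\le8\lambda$. For $\mW,\mW'\in\mathbb W$,
\[
\nf{\Pi(\mM+\mW)-\Pi(\mM+\mW')}\le C\theta^{-1}\nw{\mW-\mW'} .
\]
\end{lemma}

\begin{proof}
Let $\mY=\mM+\mW$. Its eigenvalues are within $\gamma/20$ of $\mathfrak S$, and $|\lambda(\mY)-\lambda|\le\gamma/20$ by \eqref{weyl}. So the same eigenvalues exceed $\lambda$ and $\lambda(\mY)$ in modulus. With $\Sigma(\mW)=\operatorname{sgn}(\mY)\mathbf 1_{|\mY|>\lambda}$,
\[
\Pi(\mY)-\mM=\mW-\mY\mathbf 1_{|\mY|\le\lambda}-\lambda(\mY)\Sigma(\mW).
\]
At $\mW=0$, this and (N3) give the first claim.

The spectrum of $\mW$ lies in $(-\lambda,\lambda)$. Cauchy's formula, and the identity $\mathrm{p.v.}\int(t+iy-x)^{-1}dy=\pi\operatorname{sgn}(t-x)$ for real $t\ne x$, give
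\begin{align*}
\mY\mathbf 1_{|\mY|\le\lambda}-\mW&=\frac1{2\pi i}\oint_{|z|=\lambda}z\,\mK(z,\mW)\,dz,\\
\Sigma(\mW)&=-\frac1{2\pi}\int_{-\infty}^\infty\big(\mK(\lambda+iy,\mW)+\mK(-\lambda+iy,\mW)\big)\,dy .
\end{align*}
On the circle and on both lines, $\operatorname{dist}(z,\mathfrak S)\ge\max\{\gamma,|\operatorname{Im}z|\}$. Hence $\int\operatorname{dist}(z,\mathfrak S)^{-2}|dz|\le C/\gamma$ on each of them.

By Lemma \ref{lem:res}, the two expressions are Lipschitz from $\nw\cdot$ to $\nf\cdot$, with constants $C\lambda/\gamma$ and $C/\gamma$. Since $\nf{\Sigma(0)}\le4$, we also get $\nf{\Sigma(\mW)}\le C$ on $\mathbb W$. Finally, $\lambda(\mY)\le2\lambda$, and $\lambda(\mY)$ is $1$-Lipschitz by \eqref{weyl} and (N1). Combining these bounds proves the second claim.
\end{proof}

\emph{Existence.} Define $\Phi(\mW)=\HH(\Pi(\mM+\mW)-\mM)+\mZ$. By Lemma \ref{lem:proj} and (N4), $\Phi$ is $C\eps/\theta$-Lipschitz on $\mathbb W$, and $\nw{\Phi(0)}\le8\eps\lambda+\nu$. For small $c_0$, condition \eqref{cond} makes $\Phi$ a $\frac12$-contraction of $\mathbb W$ into itself. Its unique fixed point satisfies
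\[
\nw{\mW^*}\le\varrho:=16\eps\lambda+2\nu\le\gamma/40 .
\]
Put $\mX^*=\Pi(\mM+\mW^*)$. By \eqref{step}, $\mX^*-\nabla f(\mX^*)=\mM+\mW^*$. Hence $\mX^*=\Pi(\mX^*-\nabla f(\mX^*))$, and $\mX^*$ is optimal.

\emph{Uniqueness.} The optimal set is convex. If it had another point, it would have a point $\mX\ne\mX^*$ arbitrarily close to $\mX^*$. Since $\mW^*$ is interior to $\mathbb W$, the tensor $\mW=\HH(\mX-\mM)+\mZ$ would then lie in $\mathbb W$. Optimality gives $\mX=\Pi(\mM+\mW)$, so $\Phi(\mW)=\mW$. Thus $\mW=\mW^*$ and $\mX=\mX^*$, a contradiction.

\emph{Ranks and margin.} Let $\mY^*=\mM+\mW^*$ and $\lambda^*=\lambda(\mY^*)$. In each slice, the singular values of $\mY^*$ are within $\varrho$ of those of $\mM$, and $|\lambda^*-\lambda|\le\varrho$. This proves (i).

The tensor $-\nabla f(\mX^*)=\mY^*-\mX^*$ has singular values $\min\{\sigma_i(\mY^*),\lambda^*\}$. Those belonging to the singular vectors of $\mX^*$ equal $\lambda^*$. The largest remaining one is within $\varrho$ of $\sigma_-$. This proves (ii).

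Finally, $\|\mX^*-\mM\|_2\le\lambda^*+\varrho\le2\lambda$, and $\mX^*-\mM$ has average rank at most $2\ra$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\begin{lemma}\label{lem:warm}
If $\mW$ is Hermitian and $\nw\mW\le s/40$, then $\nf{\varphi_s(\mM+\mW)-\mM}\le Cs\log^2m$.
\end{lemma}

\begin{proof}
Let $\psi(z)=z(1-\tanh^{2m}(z/s))$. For real $x$, write $x=\varphi_s(x)+\psi(x)+\iota(x)$. Since $\tanh^2(1)<e^{-1/2}$ and $m\ge4\ell$, we have $|\iota(x)|\le s\tanh^{2m}(1)\le sD^{-2}$. Let $\mY=\mM+\mW$. As $\varphi_s(\mW)=0$,
\[
\varphi_s(\mY)-\mM=\big(\psi(\mW)-\psi(\mY)\big)+\iota(\mW)-\iota(\mY).
\]
By (N1), the last two terms have total $\nf\cdot$-norm at most $8s$.

For $|y|\le1/2$ we have $|\tanh(x+iy)|\le1$ and $|\cosh(x+iy)|\ge\cos(1/2)\cosh x$. Using $|1-u^m|\le m|1-u|$ for $|u|\le1$, we obtain
\[
|1-\tanh^{2m}(x+iy)|\le C\min\{1,me^{-2|x|}\}.
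\]
So $\psi$ is analytic and decays exponentially in the strip $|\operatorname{Im}z|\le s/2$. On the boundary of the strip, $\int|\psi|\,|dz|\le Cs^2\log^2m$. By Cauchy's formula, $\psi(\mY)-\psi(\mW)$ is the integral of $\psi(z)\mK(z,\mW)/(2\pi i)$ over this boundary. There $\operatorname{dist}(z,\mathfrak S)\ge s/2$, so Lemma \ref{lem:res} gives $\nf{\mK(z,\mW)}\le C/s$.
\end{proof}

Write $\mY_k=\mM+\mW_k$, so that $\mW_k=\HH(\mX_k-\mM)+\mZ$.

\emph{Warm-up.} We show by induction that, for $k\le k_0$,
\begin{equation}\label{inv}
s_k\ge\lambda/4,\qquad\nw{\mW_k}\le\theta s_k/50 .
\end{equation}
By (N3), (N4), \eqref{condalg} and $\lambda<\|\mM\|_2$,
\[
\nw{\mW_0}\le4\eps\|\mM\|_2+\nu\le5c_0\theta\|\mM\|_2 .
\]
For small $c_0$ this gives $\|\mM\|_2\le s_0\le3\|\mM\|_2$, and \eqref{inv} holds for $k=0$.

The warm-up continues at step $k$ exactly when $\lambda(\mY_k)<s_k$. In that case \eqref{weyl} gives $\lambda<s_k+s_k/50$, so $s_{k+1}\ge\lambda/4$. By Lemma \ref{lem:warm}, (N4) and \eqref{condalg},
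\[
\nw{\mW_{k+1}}\le C\eps s_k\log^2m+\nu\le Cc_0\theta s_{k+1}\le\theta s_{k+1}/50 .
\]
This proves \eqref{inv}. The bound on $k_0$ follows from $\lambda/4\le s_{k_0}\le3\cdot2^{-k_0}\|\mM\|_2$.

\emph{Projected gradient phase.} Put $s=s_{k_0}$. Then $s\le\lambda(\mY_{k_0})\le\lambda+s/50$, so $s\le2\lambda$. By \eqref{inv}, $\nw{\mW_{k_0}}\le\gamma/25$, and hence $\mW_{k_0}\in\mathbb W$. From then on $\mW_{k+1}=\Phi(\mW_k)$, so
\[
\nw{\mW_{k_0+j}-\mW^*}\le2^{-j}\gamma/10 .
\]
Lemma \ref{lem:proj} and (N1) give the spectral bound in (i). The Frobenius bound follows from (ii), because the difference has average rank at most $2\ra$.

\emph{Ranks.} In both phases $\|\mW_k\|_2\le s_k/5$. For $k\ge k_0$ this uses $\gamma/20\le\lambda/20\le s/5$. By Weyl's inequality, slice $\omega$ of $\mY_k$ has at most $r_\omega$ singular values above $s_k/4$. The warm-up and its test use only singular values above $s_k$. The projections use only those above $\lambda(\mY_k)\ge\lambda-\gamma/20>s/4$. This proves (ii).

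\emph{Exact completion.} If $\varsigma=0$ and $\tau=\|\mM\|_*$, then $\lambda(\mM)=0$. The same induction, with $\theta=1$ and $\nu=0$, gives $\nw{\mW_k}\le s_k/50$. By \eqref{weyl}, $\lambda(\mY_k)<s_k$ at every step. The rank argument is unchanged, and Lemma \ref{lem:warm} gives the error bound. \qed

\end{document}
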